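# Maximal Bids Can Exponentially Slow Down the Auction Algorithm with Fixed ε

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas's auction algorithm for the assignment problem lets a bidder choose its increment from an interval, and the largest choice has been regarded as the fastest. We determine how much this choice can lose against the shortest run on the same problem, when ε is fixed and prices start at zero. There is a problem with $N$ sinks and $N+1$ sources that the algorithm can solve in $3N-2$ steps, but on which maximal increments need more than $2^{N-1}$ steps under every bidding order. Conversely, under a fair order, maximal increments never lose more than $2^N$ times a polynomial in the number of nodes, where $N$ is the size of the smaller side of the graph. The proof rests on a lower bound that applies to every run on every problem. We show that suitably chosen increments always attain this bound to within a polynomial factor.

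# 1 Introduction

In the auction algorithm of Bertsekas [Ber79], an unassigned source takes its most profitable sink and raises the price of that sink. The increment may be any amount between $\epsilon$ and $\pi+\epsilon$, where $\pi$ is the difference between the best and second best profit of the source. The original paper treats it as clear that the largest increment gives faster termination. That increment has since become part of the standard definition of the method [Ber88], [Ber98], and the tendency of larger price rises to hasten termination is noted again in [Ber23]. The smallest increment gives the approximate auction of Demange, Gale and Sotomayor [DGS86].

The worst case over all problems is well understood. With fixed $\epsilon$, the number of steps can be proportional to the largest weight divided by $\epsilon$ [Ber79]. The cause is a *price war*, in which several sources compete for fewer sinks that they value almost equally. Restarting with decreasing values of $\epsilon$ gives a polynomial algorithm [BE88], and price wars can also be countered by raising several prices together [Ber23]. Recently a tight bound on the number of rounds of an auction for unweighted matching was obtained by an adverse resolution of ties [KNWW26]. These results do not say how many steps a given problem requires, or whether the usual increment comes close to that number.

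This paper answers both questions for the original algorithm, with fixed $\epsilon$ and zero initial prices. We associate with each problem a number $\tau$, defined by a monotone iteration on the prices. Every run takes at least $\tau/2$ steps, and some run takes $O(n^6(\tau+n))$ steps, where $n$ is the number of nodes. Up to polynomial and logarithmic factors, $\tau$ is the length of the longest price war that can be certified by a single price vector. Maximal increments, however, can be exponentially slow when there is no such war. Under fair bidding orders their worst ratio to the shortest run is $2^N$, up to factors polynomial in $n$, where $N$ is the size of the smaller side of the graph. To our knowledge, these are the first results that determine the least number of steps problem by problem, and the first to show that smaller increments can be exponentially faster. The short run that we construct uses global information. If assigned sources may also raise their prices, which the original rule does not allow, then a local rule comes within a polynomial factor of the lower bound.

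Several ingredients have antecedents. Lemma 1 adapts the price estimates of [DGS86] to arbitrary increments. Our iteration is a version of an operator used to study tropical linear dependence [AGG12], which was applied to ties in auctions in [AGQS21]. It is also related to the max-product iteration of [BSS08]. The example is a binary counter driven by outdated labels, as are the shortest path examples of [Joh73] and [Mar77], but here the counter must start under every bidding order and must be avoidable by smaller bids. The heights of Section 4 are path potentials of the kind used in the Hungarian method [Kuh55].

# 2 A Lower Bound for Every Assignment Problem

Let $\mathcal U$ be the set of *sources* and $\mathcal V$ the set of *sinks* of a bipartite graph. A link $(i,j)$ has a real weight $a_{ij}$, and we write $a_{ij}=-\infty$ when there is no link. An *assignment* is a set of links with no common node, and we seek one of maximum weight. Put

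$$n=|\mathcal U|+|\mathcal V|,\qquad N=\min\{|\mathcal U|,|\mathcal V|\},\qquad M=\max_{i,j}a_{ij},$$

and assume $M>0$. Vector inequalities are componentwise, and a scalar added to a vector is added to each component. For a vector $p$ of sink prices define

$$u_i(p)=\max\Big\{0,\max_j(a_{ij}-p_j)\Big\},\qquad b_{ik}(p)=a_{ik}-\max\Big\{0,\max_{j\ne k}(a_{ij}-p_j)\Big\}. \tag{1}$$

Following [Ber79], source $i$ is *operational* if $u_i(p)>0$, and a sink attaining $u_i(p)$ is then *preferred* by $i$. For a preferred sink $k$, the difference $b_{ik}(p)-p_k$ is the margin $\pi$ of the introduction. Note that $b_{ik}(p)>p_k$ exactly when $i$ is operational and $k$ is its only preferred sink.

Fix $\epsilon>0$. The algorithm starts with $p=0$ and the empty assignment $\mathcal A$. In each step an unassigned operational source $i$ *bids* for a preferred sink $k$. It takes $k$, displacing any previous holder, and replaces $p_k$ by a value $\bar p_k$ with

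$$p_k+\epsilon\le \bar p_k\le b_{ik}(p)+\epsilon. \tag{2}$$

The bid is *minimal* or *maximal* if $\bar p_k$ is the left or the right endpoint. The algorithm terminates when no unassigned source is operational. For integer weights and $\epsilon<1/N$ the final assignment is optimal [Ber79].

A *run* is any sequence of steps from the start to termination. We denote by $T^*$ the least number of steps in a run. Thus $T^*$ allows the order of the bidders, the resolution of ties and the increments to be chosen with full knowledge of the problem.

A sink is assigned exactly when its price is positive, so at most $N$ sinks receive bids in a run. Since prices only rise, (2) maintains the condition

$$a_{ij}-p_j\ge u_i(p)-\epsilon,\quad\text{equivalently}\quad p_j\le b_{ij}(p)+\epsilon,\qquad \forall (i,j)\in\mathcal A. \tag{3}$$

Among the minimizers of the dual cost $\sum_i u_i(p)+\sum_j p_j$ over $p\ge0$, let $p^*$ have the least sum of components. Let $\mathcal A^*$ be an optimal assignment. By complementary slackness, $a_{ij}-p_j^*=u_i(p^*)$ for $(i,j)\in\mathcal A^*$, while $u_i(p^*)=0$ and $p_j^*=0$ at nodes left unassigned by $\mathcal A^*$. We first show that every run must bring the prices nearly up to $p^*$, and cannot go on bidding much beyond it.

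**Lemma 1.** a) If a run terminates with prices $p$ and $s$ assigned sinks, then $p\ge p^*-s\epsilon$.

b) A sink $k$ can receive a bid only when $p_k\le p_k^*+N\epsilon$.

*Proof.* a) Let $Z(\lambda)=\{j\mid p_j^*-p_j\ge\lambda\}$, and suppose that $Z(d)$ is nonempty for some $d>s\epsilon$. Let $0<\lambda\le d$. More than $|Z(\lambda)|$ sources satisfy $a_{ij}-p_j^*=u_i(p^*)$ for some $j\in Z(\lambda)$. Otherwise we could lower $p^*$ slightly on $Z(\lambda)$ without increasing the dual cost.

Each of these sources has $u_i(p)\ge u_i(p^*)+\lambda>0$, so it is assigned at termination, say to $j'$. By (3),

$$a_{ij'}-p_{j'}\ge u_i(p^*)+\lambda-\epsilon\ge a_{ij'}-p^*_{j'}+\lambda-\epsilon.$$

Hence $Z(\lambda-\epsilon)$ contains more than $|Z(\lambda)|$ assigned sinks. Taking $\lambda=d,d-\epsilon,\dots,d-s\epsilon$ gives more than $s$ assigned sinks, a contradiction.

b) Suppose that a source bids for $k$ when $e=p_k-p_k^*>N\epsilon$. Let $Y(\lambda)=\{j\mid p_j-p_j^*\ge\lambda\}$, and let $\epsilon<\lambda\le e$. The sinks of $Y(\lambda)$ are assigned. Their holders and the bidder are $|Y(\lambda)|+1$ sources, each with

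$$u_i(p^*)\ge u_i(p)+\lambda-\epsilon>0.$$

Each is therefore assigned in $\mathcal A^*$, and the same inequality places its sink in $Y(\lambda-\epsilon)$. Thus $|Y(\lambda-\epsilon)|>|Y(\lambda)|$. Taking $\lambda=e,e-\epsilon,\dots,e-(N-1)\epsilon$ gives $N+1$ positive prices, a contradiction. QED

Now let every price rise at once to the most that any source, assigned or not, would offer for it. That is, define

$$F_k(p)=\max\Big\{p_k,\max_i b_{ik}(p)\Big\},\qquad f^0=0,\qquad f^{t+1}=F(f^t).$$

From (1) we have, for every scalar $c\ge0$,

$$p\le q+c\quad\Longrightarrow\quad F(p)\le F(q)+c. \tag{4}$$

The quantity that governs the number of steps is

$$\tau=\min\{t\ge0\mid f^t+t\epsilon\ge p^*\}. \tag{5}$$

**Proposition 1.** For every problem and every $\epsilon>0$ we have $T^*\ge\tau/2$.

*Proof.* By (2), a step takes $p$ to a vector that is at most $F(p)+\epsilon$. By (4) and induction, $p\le f^s+s\epsilon$ after $s$ steps. If the run then terminates, at most $s$ sinks are assigned, and Lemma 1(a) gives $p^*\le f^s+2s\epsilon\le f^{2s}+2s\epsilon$. QED

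The bound can be interpreted in terms of price wars. For $p\ge0$ let

$$d(p)=\max\Big\{0,\max_j(p_j^*-p_j)\Big\},\qquad \Pi(p)=\max_k\big(F_k(p)-p_k\big),$$

and put

$$\Phi=\sup_{p\ge0}\frac{d(p)}{\Pi(p)+\epsilon}. \tag{6}$$

Here $\Pi(p)$ is the largest margin $\pi$ of an operational source, or zero if there is none. Thus *$\Phi$ is large exactly when there are prices at which some sink is far too cheap, and yet no source has a clear favorite*. The next proposition shows that nothing else can make $\tau$ large. It is not needed in the later proofs.

**Proposition 2.** For every problem and every $\epsilon>0$,

$$\Phi\le\tau\le N+2+2\Phi+2N\Phi\ln(1+NM/\epsilon).$$

*Proof.* For $p\ge0$, (4) gives $f^t\le p+t\Pi(p)$ by induction. Hence $d(p)\le\tau(\Pi(p)+\epsilon)$, which is the first inequality.

For the second we may assume $p^*\neq0$, so that $\Phi>0$. We claim that if $0\le q\le p^*$ and $d(q)>2\Phi\epsilon$, then some sink $k$ satisfies

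$$q_k<p_k^*,\qquad F_k(q)\ge\min\Big\{p_k^*,\;q_k+\frac{d(q)}{2\Phi}\Big\}. \tag{7}$$

Let $H=\{j\mid q_j=p_j^*\}$, and let $D$ consist of the sinks of $H$ that are assigned in $\mathcal A^*$. Consider the vectors $r\ge q$ that agree with $q$ outside $D$ and satisfy

$$r_j\le\max\{p_j^*,b_{ij}(r)\},\qquad \forall(i,j)\in\mathcal A^*\text{ with }j\in D. \tag{8}$$

They form a compact set containing $q$. Choose $r$ in it with the largest sum. Raising one component cannot violate the other constraints, so (8) holds with equality.

Put $r'=\max\{r,p^*\}$. Then $b_{ij}(r')\ge r'_j$ for all $(i,j)\in\mathcal A^*$. Indeed, either $r'_j=p_j^*\le b_{ij}(p^*)$ or $r'_j=b_{ij}(r)$, and $b_{ij}$ is monotone.

Since $d(r)=d(q)$, (6) gives $\Pi(r)\ge d(q)/(2\Phi)>0$. Choose $i$ and $k$ with $b_{ik}(r)=r_k+\Pi(r)$. If $k\in H$, then $b_{ik}(r')>r_k=r'_k$, so $i$ is operational at $r'$ and prefers only $k$. This forces $(i,k)\in\mathcal A^*$, contrary to equality in (8). Therefore $r_k=q_k<p_k^*$.

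The vectors $q$ and $r$ differ only on $H$, where $a_{ij}-q_j\le u_i(p^*)$. Hence

$$b_{ik}(q)\ge\min\{b_{ik}(r),\;a_{ik}-u_i(p^*)\}.$$

If $(i,k)\in\mathcal A^*$, the second term is $p_k^*$. If $i$ is unassigned in $\mathcal A^*$, it is $a_{ik}\ge b_{ik}(r)$. If $(i,j)\in\mathcal A^*$ with $j\ne k$, then $r_j>b_{ij}(r)$, because $i$ prefers only $k$ at $r$. By the definition of $r$ this implies $r_j\le p_j^*$, so the second term is again at least $b_{ik}(r)$. This proves (7).

Now let $q^0=0$ and $q^{t+1}=\min\{F(q^t),p^*\}$, so that $q^t\le f^t$. At most $N$ components of $p^*$ are positive, so the sum $E_t=\sum_j(p_j^*-q_j^t)$ satisfies $E_t\le Nd(q^t)\le NM$. While $d(q^t)>\max\{2\Phi,1\}\epsilon$, each iteration either brings a new component up to $p_k^*$ or reduces $E_t$ by at least the fraction $1/(2N\Phi)$. The first alternative occurs at most $N$ times. Since $E_t>\epsilon$, the second occurs at most $1+2N\Phi\ln(1+NM/\epsilon)$ times. After at most $2\Phi+1$ further iterations the inequality in (5) holds. QED

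# 3 The Algorithm with Maximal Increments

We measure the progress of a run against the vectors

$$g^t=f^t-t\epsilon,\qquad t=0,1,\dots,\tau.$$

The numbers $g_k^1,\dots,g_k^\tau$ are the *marks* of sink $k$, and $k$ is *finished* when $p_k\ge g_k^\tau$. A bid is *productive* if its sink is already finished, or if it takes the price from below a mark to at least that mark.

By (5) and Lemma 1(b), a finished sink receives bids only at prices between $p_k^*-2\tau\epsilon$ and $p_k^*+N\epsilon$. It therefore receives at most $2\tau+N+1$ bids. Consequently *the number of productive bids in a run is at most*

$$P=N(3\tau+N+1). \tag{9}$$

The next lemma finds a source that could make a productive bid if the sinks of a given set $D$ were too expensive to matter.

**Lemma 2.** At any point of a run, let $D$ be a set of assigned sinks, and suppose that some sink outside $D$ is unfinished. Then there are a source $x$ holding no sink of $D$, a sink $k$, and a mark $\theta>p_k$ of $k$, such that

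$$a_{xk}-\theta\ge\epsilon+\max\Big\{0,\max_{j\notin D\cup\{k\}}(a_{xj}-p_j)\Big\}. \tag{10}$$

Moreover, $x$ is either unassigned or assigned to $k$.

*Proof.* Consider the vectors $r\ge p$ that agree with $p$ outside $D$ and satisfy $r_j\le b_{ij}(r)+\epsilon$ for all $(i,j)\in\mathcal A$ with $j\in D$. They form a compact set, which contains $p$ by (3). Choose $r$ in it with the largest sum. Then all these constraints hold with equality. It follows that

$$b_{ik}(r)\le r_k+\epsilon\qquad\text{for every sink }k\text{ and every source }i\text{ holding a sink of }D. \tag{11}$$

This is immediate if $k$ is the sink $j$ held by $i$. Otherwise $b_{ik}(r)\le a_{ik}-(a_{ij}-r_j)$, and the constraint for $(i,j)$ gives $a_{ij}-r_j\ge a_{ik}-r_k-\epsilon$.

We have $g^0\le r$, while $g^\tau\le r$ fails by hypothesis. Take the least $t$ for which $g^t\le r$ fails, and a sink $k$ with $\theta=g_k^t>r_k$. Applying (4) to $f^{t-1}\le r+(t-1)\epsilon$ gives $g^t\le F(r)-\epsilon$. Hence some source $x$ has

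$$b_{xk}(r)\ge\theta+\epsilon>r_k+\epsilon.$$

By (11), $x$ holds no sink of $D$. Since $r=p$ outside $D$, we obtain (10). Finally, if $x$ held a sink other than $k$, then (10) and $p_k<\theta$ would contradict (3). QED

Notice that (10) remains true as prices rise. As long as $p_k<\theta$, the source $x$ stays operational, and all its preferred sinks lie in $D\cup\{k\}$.

We call a run *fair* if it can be divided into *rounds* of between $1$ and $|\mathcal U|$ steps, such that every source that is unassigned at the start of a round and operational throughout it bids during that round. The cyclic order and the first-in first-out order give fair runs.

**Proposition 3.** For every problem and every $\epsilon>0$, a fair run with maximal bids has at most $3\cdot2^N(P+1)$ rounds, and hence at most

$$27N^2\,|\mathcal U|\,2^N\,T^*$$

steps.

*Proof.* Call a sequence of consecutive rounds without a productive bid a *stretch*. Let $L(m)$ be the greatest length of a stretch in which at most $m$ different sinks receive bids. Then $L(0)=0$. We show that

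$$L(m)\le2L(m-1)+3. \tag{12}$$

Consider a stretch of rounds $1,\dots,\ell$, and let $S$, with $|S|\le m$, be the set of sinks receiving bids in it. These sinks are unfinished. Apply Lemma 2 at the start of the stretch, taking for $D$ the assigned sinks outside $S$, and obtain $x$, $k$ and $\theta$. Throughout the stretch $p_k<\theta$, so $x$ is operational. Since $D$ receives no bids, $x$ can bid only for $k$.

Suppose that $x$ bids for $k$ at prices $p'$. The bid is maximal and not productive, so $b_{xk}(p')+\epsilon<\theta$. Comparing (1) with (10), we see that the second best profit of $x$ is attained at a sink $j\in D$. After the bid, $j$ is strictly more profitable to $x$ than $k$, and the price of $j$ does not change during the stretch. Therefore *$x$ bids at most once in the stretch*.

If $x$ is initially unassigned, it bids for $k$ in round 1. Otherwise it holds $k$, and $k\notin D$. In both cases $k\in S$. Let $\rho$ be the first round in which $k$ receives a bid. Unless $\rho=\ell$, fairness makes $x$ bid in round $\rho$ or $\rho+1$. The next bid for $k$ after that displaces $x$. It can occur only in round $\ell$, since otherwise $x$ would have to bid a second time.

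Thus $k$ receives bids only in rounds $\rho$, $\rho+1$ and $\ell$. The remaining rounds form at most two stretches, each with bids for at most $m-1$ sinks. This proves (12).

It follows that $L(N)\le3(2^N-1)$. At most $P$ rounds contain a productive bid, which gives the bound on rounds. By (9), Proposition 1 and $T^*\ge1$, we have $P+1\le9N^2T^*$, which gives the bound on steps. QED

Some assumption on the order is necessary. Link three sources to each of two sinks, and add for each sink a source linked to it alone, with all weights equal to $M$. The two added sources can end the auction in two steps. If they are kept waiting, the other three make on the order of $M/\epsilon$ maximal bids.

We now show that *the factor $2^N$ is sharp, even if the bidding order is chosen in the best possible way*.

**Example 1.** Let $N\ge3$, $h=N-2$ and $K=2^h$. The sinks are $0,1,\dots,h+1$. We call $h$ and $h+1$ the *gates*. For each sink $i$ there is a source $i$, its *owner*, and there is one more source, the *rival*. The links are as follows.

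| Source | Sink | Weight |
|---|---|---|
| rival | every sink | $2K$ |
| owner $i$, for every $i$ | $i$ | $3K$ |
| owner $i$, for $i<h$ | every $j>i$ | $3K-2^i$ |
| owner of a gate | the other gate | $2K$ |

**Proposition 4.** In Example 1 let $0<\epsilon<1/N$.

a) There is a fair run with $3N-2$ steps.

b) Every run with maximal bids has at least $2^{N-1}+N$ steps, whatever the bidding order and the resolution of ties.

*Proof.* From (1), the value $b_{ii}(p)$ for owner $i$ is

$$\min\Big\{3K,\;2^i+\min_{j>i}p_j\Big\}\ \text{ if } i<h,\qquad \min\{3K,\;K+p_{i'}\}\ \text{ if } \{i,i'\}=\{h,h+1\}. \tag{13}$$

The rival is operational when some price is below $2K$. It bids for a cheapest sink $i$, and leaves

$$p_i\le\min\Big\{2K,\min_{j\ne i}p_j\Big\}+\epsilon. \tag{14}$$

In every run, *an unassigned owner is operational and prefers only its own sink*. Indeed, suppose this has held so far and owner $i$ is unassigned. Then either $p_i=0$, or the rival holds sink $i$ and (14) applies. In both cases $p_i<b_{ii}(p)$, since $\epsilon<1$. It follows that at termination the owners hold all the sinks, and all prices are at least $2K$.

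a) Consider the following sequence of bids.

| Steps | Bidder | Sink | New Price |
|---|---|---|---|
| $1$ | owner $h$ | $h$ | $K$ |
| $2$ | owner $h+1$ | $h+1$ | $2K$ |
| one for each $i=h-1,\dots,0$ | owner $i$ | $i$ | $K+(h-i)\epsilon$ |
| two for each $i=h,\dots,0$ | rival, then owner $i$ | $i$ | $p_i+\epsilon$, then $2K$ |

The first $N$ bids satisfy (2) by (13), since $h\epsilon<1$. In the last row, sink $i$ is the unique cheapest sink when its turn comes, and its price is below $2K-2\epsilon$. All other sinks linked to owner $i$ then have price $2K$, so the owner may bid $2K$. At the end the rival is not operational. The order is first-in first-out, and there are $N+2(N-1)$ steps.

b) We first show that all runs with maximal bids pass through essentially the same state. We use the following observation: *when an owner $i$ bids, every other sink either is held by its owner or has price at most $\epsilon$*. This is clear if the rival holds sink $i$. Otherwise $p_i$ has been zero from the start, and the observation follows from (14).

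By symmetry, let owner $h$ be the first gate owner to bid. It sets $p_h=G$, where

$$K+\epsilon\le G\le K+2\epsilon.$$

Since $G<2K$, the rival later bids for sink $h$. Call the first such bid the *opening*. Before the opening, every bid of owner $h+1$ sets $p_{h+1}=G+K+\epsilon$.

For $0\le i\le h$ put $e_i=K-2^i+(h+1-i)\epsilon$. Then

$$e_h=\epsilon,\qquad e_i=e_{i+1}+2^i+\epsilon\quad(i<h),\qquad e_0<K.$$

We claim that, before the opening, each price set by an owner $i<h$ either equals $G+2^i+\epsilon$ or is at most $e_i$. Assume this for all earlier bids. By the observation, when owner $i$ bids, each sink $j>i$ has price at least $G$ or at most $e_{i+1}$. Also $p_h$ equals $G$ or is at most $\epsilon$. Hence $\min_{j>i}p_j$ equals $G$ or is at most $e_{i+1}$, and the claim follows from (13).

Just before the opening, all prices are at least $G$ and the rival is unassigned. So every owner has bid and holds its sink, and the claim yields

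$$p_i=G+2^i+\epsilon\quad(i<h),\qquad p_{h+1}=G+K+\epsilon.$$

From here on exactly one source is unassigned. Owner $h$ answers the opening by setting $p_h=3K+\epsilon\ge p_{h+1}$.

Let $\sigma(t)$ be the number of ones in the binary expansion of $t$, and put

$$Q(t)=G+t+\sigma(t)\epsilon.$$

Because $N\epsilon<1$, the function $Q$ is strictly increasing on $1,\dots,2K-1$, and $Q(K-1)<2K$. The cheaper gate has price $Q(K)$. We show by induction on $t=0,\dots,K-1$ that, after $t$ further pairs of bids,

$$p_i=Q(t_i)\ \text{ for all } i<h,\quad\text{where }t_i\text{ is the least odd multiple of }2^i\text{ exceeding }t. \tag{15}$$

This holds for $t=0$. Suppose it holds for some $t<K-1$, and write $t+1$ as an odd multiple of $2^i$. Sink $i$ is the unique cheapest sink, with price $Q(t+1)<2K$, so the rival bids for it.

The least multiple of $2^{i+1}$ exceeding $t$ is $t'=t+1+2^i\le K$. Hence $\min_{j>i}p_j=Q(t')$. Since $Q(t')+2^i\le3K$, owner $i$ replies with the price

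$$Q(t')+2^i+\epsilon=Q(t'+2^i).$$

This proves (15) for $t+1$. The run therefore has at least $N$ steps before the opening, and at least $2K=2^{N-1}$ steps from the opening on. QED

The weights in Example 1 are integers of $N$ bits, and both kinds of run end at an optimal assignment. A maximal bid by owner $i$ keeps the rival away from sink $i$ until just after the price on which that bid was based has changed. Each owner thereby doubles the number of interruptions. In the short run the owners bid low, are displaced at nearly the same price, and can all rise together.

No fixed fraction of the margin gives a better guarantee. Take one sink and two sources, with both weights equal to $M$. Then $T^*=1$, while for any fixed $0\le\gamma<1$ the increments $\epsilon+\gamma\pi$ need an unbounded number of steps as $M/\epsilon$ grows.

The exponential factor does disappear if we go outside rule (2) and let sources revise their prices before being displaced. Suppose the sources are visited in passes, each source once per pass. An unassigned operational source makes a maximal bid. A source $i$ assigned to $k$ raises $p_k$ to $b_{ik}(p)+\epsilon$. The start and the termination rule are unchanged. Letting assigned sources bid is a familiar variation, and we claim only the following estimate for it.

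**Proposition 5.** For every problem and every $\epsilon>0$, this variation terminates within $\tau+N(2\tau+N+1)+1=O(NT^*+N^2)$ passes.

*Proof.* Condition (3) is maintained, and a sink is still assigned exactly when its price is positive. So Lemma 1(b) still applies to the bids of unassigned sources.

Just after source $i$ is visited, we have $p_k\ge b_{ik}(p)-\epsilon$ for every $k$. If $i$ holds $k$, this is true by construction. If it holds another sink, it follows from (3). If $i$ is unassigned, it is not operational, and $b_{ik}(p)\le p_k$. Hence a pass takes $p$ to a vector that is at least $F(p)-\epsilon$.

By (4), $p\ge g^t$ after $t$ passes, so all sinks are finished after $\tau$ passes. At most $N(2\tau+N+1)$ bids of unassigned sources remain, and a pass without such a bid is the last. QED

# 4 Increments That Attain the Lower Bound

We return to rule (2), and show that the idea of the short run in Example 1 works on every problem.

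At a given point of a run, a *stack* is a list of distinct links $(i_1,j_1),\dots,(i_m,j_m)$ of $\mathcal A$, together with a mark $\theta_s>p_{j_s}$ of each sink $j_s$, such that

$$a_{i_sj_s}-\theta_s\ge\epsilon+\max\Big\{0,\max_{j\notin\{j_1,\dots,j_s\}}(a_{i_sj}-p_j)\Big\},\qquad s=1,\dots,m. \tag{16}$$

Until a productive bid occurs, source $i_s$ remains operational and prefers only sinks among $j_1,\dots,j_s$. This is the triangular pattern of Example 1, and it can always be passed through quickly.

**Lemma 3.** Suppose we are given a stack with set of sinks $J$, and an unassigned operational source $x$. The run can be continued for at most $3N^4$ steps so that one of the following holds:

a) A productive bid is made.

b) The assignment is the same as at the outset, and $x$ is not operational or has no preferred sink in $J$.

*Proof.* Rename $i_s$ and $j_s$ as source $s$ and sink $s$, and rename $x$ as source $m+1$. Going through $j=m,\dots,1$, discard the pair $j$ if no remaining source $s>j$ is linked to sink $j$. What remains is still a stack, and $x$ has no link to a discarded sink. We may therefore assume that every sink $j\in J$ is linked to a source $s$ with $j<s\le m+1$. If $J$ is empty, (b) already holds.

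Only the sources $1,\dots,m+1$ will bid, and $x$ will bid only for preferred sinks in $J$. We stop as soon as (a) or (b) holds. Until then, exactly one of these sources is unassigned, and we call it the *bidder*. Source $s$ can hold only a sink $j\le s$. So whenever $x$ is the bidder, the assignment is the original one. In particular, a further step is always available until we stop.

*Heights.* Put $\alpha_{m+1}=0$, and for $j=m,\dots,1$ define the finite numbers

$$z_j=\max_{j<s\le m+1}(a_{sj}-\alpha_s),\qquad \alpha_j=a_{jj}-z_j.$$

The *height* of sink $j$ is $y_j=p_j-z_j$. For $j\in J$ and $s\ge j$, put $c_{sj}=\alpha_s+z_j-a_{sj}$. Then

$$a_{sj}-p_j=\alpha_s-(y_j+c_{sj}),\qquad c_{sj}\ge0,\qquad c_{jj}=0, \tag{17}$$

and each sink $j$ has a *parent* source $s>j$ with $c_{sj}=0$. Let $\mu=\min_{j\in J}y_j$ be the current least height. We claim that

$$\text{every bid is for a sink of height at most }\mu+(m-1)\epsilon. \tag{18}$$

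To see this, let $Z_l=\{j\in J\mid y_j\le\mu+l\epsilon\}$, and choose $0\le l\le m-1$ with $Z_l=Z_{l+1}$. Consider the sources whose indices lie in $Z_l$, together with the parent of the largest element of $Z_l$. Each of these $|Z_l|+1$ sources has a sink $j$ with $y_j+c_{sj}\le\mu+l\epsilon$. By (3) and (17), those that are assigned hold sinks of $Z_{l+1}=Z_l$. One of them is therefore the bidder, and by (17) it bids for a sink of $Z_l$. This proves (18).

*The increments.* Let $\lambda_1<\dots<\lambda_w$ be the distinct heights at the outset, and put $\lambda_{w+1}=\infty$. *Stage $\nu$* consists of the steps taken while $\lambda_\nu\le\mu<\lambda_{\nu+1}$. In this stage write $\Lambda=\lambda_{\nu+1}$, and call a sink of $J$ *low* if its height is below $\Lambda$. The low sink of least index is the *leader*.

Suppose that $s$ is the leader and source $s$ is the bidder. All sinks $j<s$ have height at least $\Lambda$, so (16) and (17) give

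$$b_{ss}(p)\ge\min\{\theta_s,\;z_s+\Lambda\}>p_s.$$

We let source $s$ bid for sink $s$ with

$$\bar p_s=\max\big\{p_s+\epsilon,\ \min\{\theta_s,\;z_s+\Lambda\}\big\}, \tag{19}$$

which satisfies (2). Either this bid is productive, or sink $s$ ceases to be low. *All other bids are minimal.*

*The number of steps.* At the start of stage $\nu$, every low sink has height at most $\lambda_\nu+m\epsilon$. Indeed, a low sink that has received no bid since the outset has height $\lambda_\nu$. For any other sink, the bound follows by applying (18) and (19) to its last bid, which belongs to an earlier stage.

Divide the stage into at most $m$ periods, in each of which the leader is fixed. Consider a period with leader $s$, and let $Y$ be the greatest height of a low sink at its start. Suppose that a source other than $s$ bids for sink $s$, and that the sink remains low. Before this bid $y_s<\Lambda-\epsilon$, so by (3) and (17) source $s$ could not have held a sink $j<s$. It therefore held sink $s$ and is now displaced. Its bid (19) comes next and ends the period.

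Consequently $\mu\le y_s\le Y+\epsilon$ before every step of the period. By (18), all bids of the period are made at heights at most $Y+m\epsilon$. The sinks that are still low at its end have height at most $Y+(m+1)\epsilon$.

It follows that all bids of stage $\nu$ are made at heights between $\lambda_\nu$ and

$$\lambda_\nu+m\epsilon+(m-1)(m+1)\epsilon+m\epsilon=\lambda_\nu+(m^2+2m-1)\epsilon.$$

Each sink thus receives at most $m^2+2m$ bids in a stage. There are $m$ sinks and at most $m$ stages, so we stop within $m^3(m+2)\le3N^4$ steps. QED

We can now show that Proposition 1 is tight on every problem, up to a factor polynomial in the number of nodes.

**Proposition 6.** For every problem and every $\epsilon>0$,

$$\frac{\tau}{2}\le T^*\le(N+1)(3N^4+1)(P+|\mathcal U|+1)=O\big(n^6(\tau+n)\big).$$

*Proof.* By an *event* we mean a productive bid, an unassigned source ceasing to be operational, or termination. A run has at most $P+|\mathcal U|+1$ events. It suffices to show that, from any point before termination, an event can be reached within $(N+1)(3N^4+1)$ steps.

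Start with the empty stack. Given a stack with set of sinks $J$, proceed as follows until an event occurs.

Suppose first that all sinks outside $J$ are finished. Apply Lemma 3 to any unassigned operational source $x$. If no event occurs, then $x$ is left operational with a preferred sink outside $J$, and its bid for that sink is productive.

Suppose next that some sink outside $J$ is unfinished. Apply Lemma 2 with $D=J$, and obtain $x$, $k$ and $\theta$. If $x$ is assigned, it holds $k\notin J$. By (10) we can then append $(x,k)$ to the stack, with mark $\theta$.

If $x$ is unassigned, it is operational by (10), and we apply Lemma 3 to it. If no event occurs, the stack is intact, $p_k<\theta$, and $x$ has no preferred sink in $J$. By (10), its preferred sink is $k$, and $k\notin J$. Let $x$ make a minimal bid for $k$. If this bid is not productive, we again append $(x,k)$ with mark $\theta$.

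In every case, at most $3N^4+1$ steps produce an event or a longer stack. A stack has at most $N$ links, and the result follows. QED

Propositions 2 and 6 determine $T^*$ from the price wars (6), up to factors polynomial in $n$ and $\log(2+M/\epsilon)$. The run constructed here uses $p^*$, the marks and the heights, so it shows what rule (2) permits and is not offered as a distributed method. We do not know whether increments within (2) that depend only on the bidder's current profit margins can come within a polynomial factor of $T^*$.
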